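# Exact Support Recovery by P_OMP and CoSaMP in Gaussian Noise: A Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how small an entry the greedy methods P_OMP and CoSaMP can preserve in Gaussian noise of level $\sigma$. Let the signal have $s$ nonzero entries in a fixed number of pieces, each of length at least a constant multiple of $s$, and let the matrix have a sufficiently small restricted isometry constant $\delta$. In the worst case over such matrices and signals, the smallest entry needed for exact support recovery is $\sigma(1+\delta^3\sqrt s)$, up to logarithmic factors in the dimension $n$. The critical isometry constant is therefore $s^{-1/6}$. The matching examples are square and nearly orthogonal. For fixed $\delta$ and large $s$ and $n/s$, we also give matrices with $O(s\log(n/s))$ rows on which these methods and subspace pursuit permanently miss an entry of order $\delta\sigma\sqrt{s\log(n/s)}$. In contrast, piecewise hard thresholding attains the minimax threshold, of order $\sigma\sqrt{\log n}$, asymptotically within a factor $1+O(\delta)$.

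**Keywords** piecewise sparse; CoSaMP; greedy algorithms; exact support recovery

**MR(2010) Subject Classification** 94A12; 62J05

## 1. Introduction

We study the recovery of the support $S$ of a sparse vector $x^*\in\mathbf R^n$ from

$$b=Ax^*+e,\qquad e\sim N(0,\sigma^2I_m),\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ and $x^*$ are deterministic. The indices are partitioned into pieces $D_1,\dots,D_N$ of sizes $n_i$. The numbers $s_i=|S\cap D_i|$ are known, with $1\le s_i\le n_i/2$. Put $s=\sum_is_i$ and $x_{\min}=\min_{j\in S}|x_j^*|$.

Zhong and Li [1] proposed P_OMP, a piecewise form of CoSaMP [2], in order to find the smallest entries of such a signal. Their experiments measure exact support recovery, while their theorem bounds the $l^2$ error. This leaves open how large $x_{\min}/\sigma$ must be.

For CoSaMP and subspace pursuit (SP) [3], Giryes and Elad [4] proved an $l^2$ error of order $\sigma\sqrt{s\log n}$ under a constant restricted isometry condition. This gives exact support recovery when $x_{\min}$ is of that order. Error bounds for piecewise versions of CoSaMP and iterative hard thresholding were proved in [5]. For OMP, the sharp condition for support recovery in $s$ steps involves an isometry constant of order $s^{-1/2}$ [6].

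Other methods need only $x_{\min}\gtrsim\sigma\sqrt{\log n}$ under conditions of restricted isometry type. Examples are forward–backward selection [7] and thresholding with a decreasing threshold [8]. Optimal entrywise error for a fixed signal and a random matrix is obtained in [9] by a purpose-built algorithm. One might therefore expect the factor $\sqrt s$ for CoSaMP, SP and P_OMP to come from the analysis.

We show that it comes from the algorithms, and we find its dependence on the isometry constant $\delta$ for P_OMP and CoSaMP.

- For small $\delta$, fixed $N$ and pieces of length at least $C_0s$, both methods succeed when $x_{\min}\ge\sigma(1+\delta^3\sqrt s)\log^Cn$ (Theorem 3.1). Hence $s^{4/3}\log^Cn$ Gaussian or partial DCT measurements suffice for entries of size $\sigma\log^Cn$.
- The exponent 3 is sharp. For small $\delta$ with $\delta^3\sqrt s\ge\log s$, there are square matrices with $\|A^TA-I\|\le\delta$ on which every iterate misses an entry of size $c\sigma\delta^3\sqrt s$ (Theorem 4.1).
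- For fixed small $\delta$ and large $s$ and $n/s$, the worst-case threshold for one piece has the exact order $\delta\sigma\sqrt{s\log(n/s)}$. The lower bound uses $O(s\log(n/s))$ rows, meets the hypothesis $\delta_{3s}\le0.1$ of [1], and also applies to SP (Theorem 4.2).

The cause is the least-squares step. Even near the solution, it fits the noise with about $s$ false columns. A column used once raises its own next proxy by a relative amount up to $\delta^2$, an effect reminiscent of the reaction term in message passing [10]. About $\delta^2s$ false columns can therefore keep their earlier status forever. Each can contribute $\sigma\delta/\sqrt s$ to one spurious coefficient, which then displaces a true entry.

**Organization.** Section 2 recalls the algorithms and tools. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 gives the minimax threshold for comparison. Section 6 discusses what remains open.

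## 2. Preliminaries

**Definition 2.1** *The restricted isometry constant (RIC) $\delta_r$ of $A$ is the maximum of $\|A_T^TA_T-I\|$ over $|T|\le r$.*

**Proposition 2.2** ([2]) *If $T,T'$ are disjoint and $|T\cup T'|\le r$, then $\|A_T^TA_{T'}\|\le\delta_r$. Moreover, $\delta_{jr}\le j\delta_{2r}$ for positive integers $j,r$.*

**Proposition 2.3** ([11, 12]) (i) *(Sudakov–Fernique) If the increments of one centered Gaussian process have variances at most those of another, then its expected maximum is at most that of the other.*

(ii) *Let $\zeta$ have density proportional to $e^{-V}$ with $\nabla^2V\succeq\gamma^{-1}I$. A 1-Lipschitz function of $\zeta$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\gamma)}$.*

> **Algorithm 1: Piecewise pursuit with $\kappa\in\{1,2\}$**
>
> Initialization: $x^0=0$, $T^0=\emptyset$. For $k=1,2,\dots$:
>
> 1. $y^k=A^T(b-Ax^{k-1})$. (Proxy)
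> 2. $\Omega^k$ consists of the $\kappa s_i$ largest $|y_j^k|$ in each $D_i$. (Identification)
> 3. $\Lambda^k=\Omega^k\cup T^{k-1}$ and $\tilde x^k=A_{\Lambda^k}^\dagger b$. (Estimation)
> 4. $T^k$ consists of the $s_i$ largest $|\tilde x_j^k|$ in each $\Lambda^k\cap D_i$, and $x^k=\tilde x^k_{T^k}$. (Pruning)

P_OMP is the case $\kappa=1$, and CoSaMP is the case $N=1$, $\kappa=2$. SP is the case $N=\kappa=1$ with $x^k$ replaced by $A_{T^k}^\dagger b$. Ties may be broken arbitrarily.

**Notation.** The columns of $A$ are $a_j$. The restriction $v_T$ of a vector is extended by zero when needed, and $\|v\|_{(s)}=\max_{|T|\le s}\|v_T\|$. Unmarked norms are Euclidean or spectral. "With high probability" means with probability $1-o(1)$ over $e$ as $n\to\infty$, uniformly in $A$ and $x^*$.

In all proofs $\sigma=1$, $\ell=\log n$ and $\tau=3\sqrt\ell$. Let $P_S$ be the orthogonal projection onto the range of $A_S$, and put

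$$x^\circ=A_S^\dagger b,\qquad g=A^T(b-Ax^\circ),$$

$$B=A_S^\dagger A_{S^c},\qquad K=A_{S^c}^TP_SA_{S^c},\qquad E=A_{S^c}^TA_{S^c}-K-I.$$

Then $g_S=0$ and $g_{S^c}\sim N(0,I+E)$. If $\delta_{4s}\le\delta\le0.1$, Proposition 2.2 shows that submatrices of size $O(s)\times O(s)$ have norm $O(\delta)$ for $B$ and $E$, and $O(\delta^2)$ for $K$. With high probability,

$$\|g\|_\infty\le\tau,\qquad\|x^\circ-x^*\|_\infty\le\tau.\tag{2.1}$$

The next lemma is a piecewise form of a familiar thresholding inequality; compare the relative concavity of Liu and Barber [13].

**Lemma 2.4** (Piecewise Pruning) *Suppose that $\max_{D_i\setminus S}|z_j|\le\lambda\min_{D_i\cap S}|z_j|$ for all $i$, where $\lambda<1$. If $T$ consists of the $s_i$ largest $|v_j|$ in each piece, then*

$$\|v_T-z_S\|\le\frac2{1-\lambda}\|(v-z)_{S\cup T}\|.$$

**Proof** Put $h=v_T-z_S$. Since $\|v-v_T\|\le\|v-z_S\|$,

$$\|h\|^2\le2\langle v-z,h\rangle+2\langle z_{T\setminus S},h\rangle.$$

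The sets $T\setminus S$ and $S\setminus T$ have equal size in each piece, so $\|z_{T\setminus S}\|\le\lambda\|h_{S\setminus T}\|$. The last term is therefore at most $2\lambda\|h_{S\setminus T}\|\|h_{T\setminus S}\|\le\lambda\|h\|^2$. □

## 3. Analysis of the P_OMP and CoSaMP iteration

We make the following hypotheses.

- The signal has exactly $s_i$ nonzero entries in $D_i$.
- The matrix satisfies $\delta_{4s}\le\delta\le c_0$, where $c_0>0$ is a small absolute constant.

We say that Algorithm 1 *succeeds* if $T^k=S$ for every $k\ge C\log(2+\|x^*\|/\sigma)$.

**Theorem 3.1** *Under these hypotheses, Algorithm 1 succeeds with high probability in each of the following cases.*

(a) *$N$ is arbitrary and $x_{\min}\ge C\sigma\big(\sqrt{\log n}+\delta\sqrt{s\log(en/s)}\big)$, with $C$ absolute.*

(b) *$N$ is fixed, every $n_i\ge C_0s$, and*

$$x_{\min}\ge\sigma(1+\delta^3\sqrt s)\log^Cn.$$

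*Here $C_0$ is absolute and $C$ depends only on $N$.*

Normalized Gaussian matrices and random partial DCT matrices satisfy $\delta_{4s}^2\le s\log^{O(1)}n/m$ with high probability, whenever this bound is small [14, Chapters 9 and 12]. This gives the following.

**Corollary 3.2** *For these matrices, fixed $N$ and $n_i\ge C_0s$, the conditions $m\ge s^{4/3}\log^Cn$ and $x_{\min}\ge\sigma\log^Cn$ suffice for success with high probability. The signal may depend on the matrix.*

Part (a) alone would require about $s^2$ measurements here. We prove the theorem by estimating the steps of the iteration.

**Residual.** Put $Q^k=\Lambda^k\setminus S$, and let $\bar x^k$ be the least-squares solution on $S\cup Q^k$. Omitting $k$, its normal equations give

$$\bar x_Q=u,\qquad\bar x_S=x^\circ-Bu,\qquad u=g_Q-(Eu)_Q.\tag{3.1}$$

In particular, $\|u\|\le2\|g_Q\|$ and $\|u-g_Q\|\le C\delta\|g_Q\|$.

**Lemma 3.3** *Let $w$ be supported on $S$, with $\min_S|w_j|\ge12\tau$ and $\|A^T(b-Aw)\|_\infty\le2\tau$. Put $\beta_k=\|x^k-w\|$, and let $\epsilon_k$ be the distance from $\bar x^k$ to*

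$$\mathcal Z=\{z:\ z_S=w,\ \|z_{S^c}\|_\infty\le2\tau\}.$$

*Then $\beta_1\le C(\epsilon_1+\beta_0)$, and for $k\ge2$,*

$$\beta_k\le C(\epsilon_k+\epsilon_{k-1})+C\delta(\beta_{k-1}+\beta_{k-2}).$$

**Proof** Let $z^k\in\mathcal Z$ be nearest to $\bar x^k$, and put $R=S\setminus\Lambda^k$. Since $R$ avoids $T^{k-1}$, we have $\|w_R\|\le\beta_{k-1}$. The identity $\tilde x=\bar x_\Lambda+A_\Lambda^\dagger A_R\bar x_R$ gives

$$\|(\tilde x^k-\bar x^k)_{\Lambda^k}\|\le C\delta(\epsilon_k+\beta_{k-1}).\tag{3.2}$$

Thus $\gamma_k:=\|(\tilde x^k-z^k)_{\Lambda^k}\|\le2\epsilon_k+C\delta\beta_{k-1}$. Lemma 2.4 yields $\beta_k\le3(\gamma_k+\|w_R\|)$, which settles $k=1$.

For $k\ge2$ we improve the bound on $w_R$. Write

$$y^k=A^T(b-Aw)+(w-x^{k-1})+p,\qquad p=(A^TA-I)(w-x^{k-1}),\tag{3.3}$$

so that $\|p\|_{(s)}\le C\delta\beta_{k-1}$. Each piece contains at least $s_i$ indices of $\Omega^k$. We can therefore match the indices $j\in R$ to distinct $j'\in\Omega^k\setminus S$ in the same piece. From $|y_j^k|\le|y_{j'}^k|$ we get

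$$|w_j|\le4\tau+|x_{j'}^{k-1}|+|p_j|+|p_{j'}|.\tag{3.4}$$

The numbers $(|x_{j'}^{k-1}|-2\tau)_+$ have $l^2$ norm at most $\gamma_{k-1}$, and $6\tau\le|w_j|/2$. Hence $\|w_R\|\le2\gamma_{k-1}+C\delta\beta_{k-1}$. □

**Proof of Theorem 3.1(a)** By (2.1), Lemma 3.3 applies with $w=x^\circ$. A union bound gives, with high probability, $\|g_Q\|\le C\sqrt{s\log(en/s)}$ for all $|Q|\le3s$. Comparing (3.1) with $x^\circ+g_Q\in\mathcal Z$ gives $\epsilon_k\le C\delta\sqrt{s\log(en/s)}$.

For small $c_0$ the recursion is a contraction, and $\beta_0\le2\|x^*\|$. After $C\log(2+\|x^*\|)$ steps, therefore,

$$\beta_k\le1+C\delta\sqrt{s\log(en/s)}<\min_S|w_j|.$$

This forces $T^k=S$. □

For part (b), replace $\delta$ by $\max\{\delta,s^{-1/6}\}$. If this number exceeds $\ell^{-4}$, then (b) follows from (a), applied with the original $\delta$. We may thus assume

$$s^{-1/6}\le\delta\le\ell^{-4},\qquad\Delta:=\delta^3\sqrt s\ge1.$$

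In particular, $s\ge\ell^{24}$. Constants may now depend on $N$, and $X\prec Y$ means $X\le\ell^CY$.

**Selected Noise.** Let $\Omega^\circ$ consist of the $\kappa s_i$ largest $|g_j|$ in each piece, and put $X=g_{\Omega^\circ}$. We need cancellation among the signs of $X$. The difficulty is that selection is discontinuous and $I+E$ can be singular. We handle this by matching moments with a model on a random set of $O(s)$ columns. On that set we split the covariance as in Bauerschmidt and Bodineau [15].

Write $\pi_j=C_0s/n_i$ for $j\in D_i\setminus S$.

**Lemma 3.4** *Fix $O(n)$ vectors $\omega\in\mathbf R^{S^c}$, and $O(n)$ families of weights $\alpha_j\in[0,1]$ and widths $h_j\in[0,1/\tau]$. With high probability there are thresholds $\theta_i\in[1,\tau]$ such that $\Omega^\circ\cap D_i=\{j\in D_i:|g_j|>\theta_i\}$ and the following holds. With $d_j=\big||g_j|-\theta_i\big|$ for $j\in D_i$, all these vectors and families satisfy*

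$$|\omega^TX|+|\omega_{\Omega^\circ}^TEX|\le C\ell\|\omega\|_{(s)},\tag{3.5}$$

$$\sum_{j\notin S}\alpha_j\mathbf 1\{d_j\le h_j\}\le C\Big(\ell+\tau\sum_{j\notin S}\alpha_j\pi_jh_j\Big).\tag{3.6}$$

**Proof** *Step 1: deterministic thresholds.* Let $\Psi(t)=\Pr(|N(0,1)|>t)$, and define $\underline\theta_i\ge1$ by $(n_i-s_i)\Psi(\underline\theta_i)=4s$.

Since $\delta\tau^2\to0$, the one- and two-dimensional densities of $g_{S^c}$ are $1+o(1)$ times the standard ones on $[-\tau,\tau]$ and $[-\tau,\tau]^2$. The mass outside these sets is $O(n^{-4})$. By Chebyshev's inequality, with high probability each piece has more than $2s$ values $|g_j|$ above $\underline\theta_i$.

With high probability, the values $|g_j|$, $j\notin S$, are also pairwise $2n^{-4}$ apart. So we can choose $\theta_i\in n^{-4}\mathbf Z\cap[\underline\theta_i,\tau]$, which leaves at most $n^{5N}$ choices.

Fix one choice, and define $X$ and $\Omega^\circ$ by these thresholds. Let $M$ be the least even integer above $(5N+2)\ell$. By Markov's inequality and a union bound, it suffices to prove (3.5) and (3.6) in $L^M$ norm.

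*Step 2: splitting the covariance.* Choose $\eta=O(\delta)$ so that $\|E_{TT}\|\le\eta$ for $|T|\le3C_0Ns$, and put $\nu=1-2\eta$. For such $T$ we can write

$$g_T=\zeta+\sqrt\nu\,Z,\qquad\zeta\sim N(0,E_{TT}+2\eta I),$$

where $Z$ is standard Gaussian and independent of $\zeta$. The covariance of $\zeta$ lies between $\eta I$ and $3\eta I$. Thus $\Pr(|\zeta_j|>1/(2\tau))\le e^{-c\ell^3}$.

For $j\in D_i$ let $\rho_j(t)=\Pr(|t+\sqrt\nu Z_j|>\theta_i)$. If $|t|\le1/\tau$ and $C_0$ is large enough, the usual Gaussian tail estimates give

$$\rho_j(t)\le\pi_j/2,\qquad|\rho_j'(t)|\le C\tau\rho_j(t),\qquad|\rho_j''(t)|\le C\tau^2\rho_j(t).\tag{3.7}$$

They also bound the density of $t+\sqrt\nu Z_j$ by $C\tau\pi_j$ within distance $1/\tau$ of $\pm\theta_i$. Conditioning on $\zeta$, we obtain for $|J|\le M$

$$\Pr(d_j\le h_j\text{ for all }j\in J)\le\prod_{j\in J}(C\tau\pi_jh_j)+Me^{-c\ell^3}.$$

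Expand the $M$-th power of the left side of (3.6). Each successive index is either new or repeats one of at most $M$ earlier indices. The $M$-th moment is therefore at most $(M+C\tau\sum_j\alpha_j\pi_jh_j)^M+o(1)$. This proves (3.6).

*Step 3: matching moments.* Fix an odd smooth function $\chi$ with $\chi(t)=t$ for $|t|\le1/(2\tau)$, and with $|\chi|\le1/\tau$, $|\chi'|\le1$, $|\chi''|\le C\tau$. Define a random vector $Y$ as follows.

Include each $j\notin S$ in a set $T$ independently with probability $\pi_j$. If $|T|>3C_0Ns$, put $Y=0$. Otherwise draw $\zeta$ as in Step 2 and put $Y_j=0$ off $T$. Given $(T,\zeta)$, the $Y_j$, $j\in T$, are independent. On $\{|y|>\theta_i\}$ the law of $Y_j$ is $\pi_j^{-1}$ times the law $N(\chi(\zeta_j),\nu)$, and its remaining mass is at zero. This is well defined by (3.7).

Consider a monomial $\prod_{j\in J}y_j^{r_j}\mathbf 1\{y_j\ne0\}$ with $|J|\le2M$ and $\sum r_j\le M$. In its expectation under $Y$, the factor $\Pr(J\subset T)=\prod_J\pi_j$ cancels the factors $\pi_j^{-1}$. The law of $\zeta_J$ does not depend on $T\supset J$.

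The expectations under $Y$ and $X$ thus differ only through the cutoff on $|T|$ and through $\chi$. Given $J\subset T$, these act with probability at most $e^{-cs}+2Me^{-c\ell^3}$. By Cauchy–Schwarz, the expectations differ by at most $(CM)^Me^{-c'\ell^3}$.

Normalize $\|\omega\|_{(s)}=1$. The $M$-th power of either statistic in (3.5) is a sum of at most $n^{2M}$ such monomials, with coefficients of modulus at most one. Its expectation changes by $o(1)$ when $X$ is replaced by $Y$.

*Step 4: concentration.* Let $U=\operatorname{supp}Y$. Both statistics have the form $\langle v,Y\rangle$, where $v$ is determined by $U$ and $\|v_U\|\le C$. Given $(T,U)$, the density of $\zeta$ is proportional to its Gaussian density times

$$\prod_{j\in U}\rho_j(\chi(\zeta_j))\prod_{j\in T\setminus U}\big(1-\rho_j(\chi(\zeta_j))/\pi_j\big).$$

Each factor is even, and by (3.7) its logarithm has second derivative $O(\tau^2)$. Since $\eta\tau^2\to0$, this conditional law is symmetric and satisfies Proposition 2.3(ii) with $\gamma=4\eta$.

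For $j\in U$, the conditional mean of $Y_j$ is an odd function of $\zeta_j$. Its derivative is $\chi'/\nu$ times the conditional variance, hence $O(\tau^2)$. So $\mathbf E[\langle v,Y\rangle\mid T,U,\zeta]$ has mean zero and $L^M$ norm $O(\tau^2\sqrt{\eta M})$.

Given $\zeta$ as well, the $Y_j$ are independent with subgaussian norm $O(\tau)$. Their centered sum has $L^M$ norm $O(\tau\sqrt M)$. Both contributions are $O(\ell)$, which proves (3.5). □

Apply (3.5) to the rows of $B$, $E$, $K$ and $A_S^TA_{S^c}$. Put $h=\delta^2\ell^2$, and apply (3.6) with $\alpha_j=1$, $h_j=h$. For large $n$ this gives

$$\|BX\|_\infty,\ \|EX\|_\infty,\ \|A_S^TA_{S^c}X\|_\infty\le C\delta\ell,\qquad\|KX\|_\infty\le h/4,\tag{3.8}$$

$$|\mathcal B|\le\ell^3\delta^2s,\qquad\text{where }\mathcal B=\{j:d_j\le h\}.\tag{3.9}$$

From now on we use Lemma 3.3 with the shifted reference vector

$$w=x^\circ-BX.$$

The vector $A^T(b-Aw)$ equals $g+KX$ off $S$ and $A_S^TA_{S^c}X$ on $S$, so the hypotheses of that lemma hold.

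**Piecewise Identification.** The selected set differs from $\Omega^\circ$ mainly near the thresholds.

**Lemma 3.5** *For every $k\ge1$ we have $Q^k\triangle\Omega^\circ\subset F_1\cup F_2$, where $F_1,F_2\subset S^c$ have size $O(s)$ and*

$$\sum_{j\in F_1\setminus\mathcal B}d_j^2\le C\delta^2\beta_{k-1}^2,\qquad|F_2|\le C\beta_{k-1}^2.$$

**Proof** In each piece, pair the indices $j\in\Omega^\circ\setminus\Omega^k$ with the indices $j'\in\Omega^k\setminus\Omega^\circ$. Then

$$d_j+d_{j'}=|g_j|-|g_{j'}|\le|y_j^k-g_j|+|y_{j'}^k-g_{j'}|.\tag{3.10}$$

Let $F_1$ be the union of the pairs that avoid $S\cup T^{k-1}$. For these, (3.3) and (3.8) give $d_j+d_{j'}\le h/2+|p_j|+|p_{j'}|$. This proves the first bound.

Let $F_2$ consist of $T^{k-1}\setminus S$ and all other paired indices outside $S$. We have $|T^{k-1}\setminus S|\le|S\setminus T^{k-1}|\le\beta_{k-1}^2$. It remains to count the pairs with $j'\in S$ and $j\notin T^{k-1}$. For these $d_{j'}\ge1$, so (3.10) gives

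$$\tfrac12\le|(w-x^{k-1})_{j'}|+|p_j|+|p_{j'}|.$$

There are at most $C\beta_{k-1}^2$ of them. □

**Proof of Theorem 3.1(b)** Put $q=|Q^k\triangle\Omega^\circ|^{1/2}$. Lemma 3.5 and (3.9) give

$$q\le\ell^{3/2}\delta\sqrt s+\frac{C\beta_{k-1}}{\delta\ell^2}.$$

By (3.1), $\|u-X\|\le C\tau(q+\delta\sqrt s)$. The vector $z=w+(g-EX)_Q$ belongs to $\mathcal Z$. The difference $\bar x-z$ equals $-B(u-X)$ on $S$ and $-E(u-X)$ on $Q$. Therefore

$$\epsilon_k\le C\delta\|u-X\|\le C\ell^2\delta^2\sqrt s+C\ell^{-3/2}\beta_{k-1}.$$

Lemma 3.3 is again a contraction. For all $k\ge C\log(2+\|x^*\|)$ we obtain

$$\beta_k,\ \epsilon_k\prec\delta^2\sqrt s,\qquad q,\ \|u-X\|\prec\delta\sqrt s,\qquad\sum_{F_1}d_j^2\prec\Delta^2,\qquad|F_2|\prec\delta^4s.\tag{3.11}$$

We now gain one more factor $\delta$ in each coordinate. Let $\omega$ be a row of $B$ or $E$, so that $\|\omega\|_{(s)}\le C\delta$. By (3.1), $\omega^Tu=\omega^Tg_Q-\omega_Q^TEu$. For the second term, write

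$$\omega_Q^TEu=\omega_{\Omega^\circ}^TEX+(\omega_Q-\omega_{\Omega^\circ})^TEX+\omega_Q^TE(u-X).$$

By (3.5), (3.8) and (3.11), its modulus is $\prec1+\delta^2q+\delta^2\|u-X\|\prec\Delta$. For the first term,

$$|\omega^Tg_Q|\le C\delta\ell+\tau\sum_{j\in F_1\cup F_2}|\omega_j|.$$

We split the sum into four parts.

- The set $F_2$ contributes at most $C\delta|F_2|^{1/2}\prec\Delta$.
- There are $\prec\Delta^2$ indices in $F_1$ with $d_j>1/\tau$. They contribute $\prec\delta\Delta$.
- The indices in $F_1$ with $d_j^2>\Delta|\omega_j|$ contribute at most $\Delta^{-1}\sum_{F_1}d_j^2\prec\Delta$.
- For the rest, use (3.6) with the deterministic choice $\alpha_j=|\omega_j|$ and $h_j=\min\{\sqrt{\Delta|\omega_j|},1/\tau\}$.

In the last case the contribution is

$$\prec1+\sqrt\Delta\sum_j\pi_j|\omega_j|^{3/2}\le1+C\sqrt\Delta\,s^{1/4}\|\omega\|_{(s)}^{3/2}\le C\Delta.$$

Here we bounded the average over a piece by the average of its $s$ largest terms, and used Hölder's inequality. Thus $|\omega^Tu|\prec\Delta$ for every row, and (3.1) gives

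$$\|\bar x^k-x^*\|_\infty\prec\Delta.\tag{3.12}$$

By (3.2), (3.11) and (3.12), every entry of $x^k$ outside $S$ is $\prec\Delta$. At the next iteration, $\|p\|_\infty\le C\delta\beta_k\prec\Delta$. Hence (3.4) would give $|w_j|\prec\Delta$ for any $j\in S\setminus\Lambda^{k+1}$. This is impossible when $x_{\min}\ge\ell^C\Delta$ with $C$ large.

So $S\subset\Lambda^{k+1}$ and $\tilde x^{k+1}=\bar x^{k+1}$. By (3.12), pruning returns $S$. □

## 4. Matching examples

In this section $f_j$ are the coordinate vectors, and probabilities tend to one as $s\to\infty$.

**Theorem 4.1** *Fix $N$ and $\kappa\in\{1,2\}$. There are constants $c,C>0$ with the following property. Given any $s_1,\dots,s_N\ge1$ and $\delta\le c$ with $\delta^3\sqrt s\ge\log s$, there are pieces with $C_0s\le n_i\le Cs$, a square matrix with $\|A^TA-I\|\le\delta$, and a signal with*

$$x_{\min}\ge c\sigma\delta^3\sqrt s,$$

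*such that, with high probability, every iterate of Algorithm 1 misses the smallest entry.*

**Proof** Use a block diagonal matrix, with identity blocks and large signal entries on all pieces except one with $s_i\ge s/N$. The pieces then evolve separately. So it suffices to treat one piece, whose sparsity we call $s$.

*Construction.* Choose a constant integer $r\ge100+NC_0$ so large that the solution of $(r+1)\Psi(\theta)=\kappa$ has $\theta\ge20$. Put

$$\varepsilon=\delta/9,\qquad\mu=\varepsilon/\sqrt s,\qquad h=\varepsilon^2\theta.$$

The indices are $0,1,2,3$, a set $J$ of size $s-3$, a copy $J'=\{j':j\in J\}$, and a set $P$ of size $rs$. Let $S=\{1,2,3\}\cup J$ and

$$a_j=f_j\ \ (j\in S),\qquad a_0=f_0+\varepsilon f_2,$$

$$a_{j'}=f_{j'}+\varepsilon f_j+\mu(f_0+f_2)\ \ (j\in J),\qquad a_l=f_l+s^{-3}f_3\ \ (l\in P).$$

For large $s$ we have $\|A-I\|\le4\varepsilon$, hence $\|A^TA-I\|\le\delta$. The signal is

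$$x_1^*=c_1\varepsilon^3\sqrt s,\qquad x_2^*=2h/\mu,\qquad x_3^*=s^4/2,\qquad x_j^*=s\ \ (j\in J),$$

with $c_1>0$ chosen below.

With high probability, $\|e\|_\infty\le\tau=o(\varepsilon^3\sqrt s)$ and $\sum_{J'}|e_{j'}|\le s$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may also assume that the number of values $|e_l|>t$ in each of $J'$ and $P$ is within $O(\sqrt{s\log s})$ of its mean, for all $t$.

*The first two proxies.* The first proxy is about $s^4/2$ at 3, about $s$ on $J$, and about $s/2$ on $P$. It is at most $\varepsilon s+O(\sqrt s)$ in modulus elsewhere. Thus $\Lambda^1$ consists of $\{3\}\cup J$ and indices from $P$, and $T^1$ keeps $\{3\}\cup J$ and two of those indices.

The second proxy is much larger than $\tau$ at 0 and 2, and vanishes on $J$. It equals $e_{j'}+2h+o(h)$ on $J'$. On $P$ it equals $e_l+O(s^{-4})$, with two exceptions. In particular, $\Lambda^2$ contains the wrong support

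$$T_*=\{0,2,3\}\cup J.$$

*A step with $T_*\subset\Lambda^k$.* Put $\Sigma_k=\sum_{j'\in J'\cap\Lambda^k}e_{j'}$, so that $|\Sigma_k|\le s$. The columns in $\Lambda^k$ span the corresponding coordinate subspace. Solving the triangular system gives $\tilde x_l=e_l$ on $(J'\cup P)\cap\Lambda^k$, and

$$\tilde x_0=e_0-\mu\Sigma_k,\qquad|\tilde x_1|\le x_1^*+\tau.$$

The coefficients on $\{2,3\}\cup J$ all exceed $\varepsilon\sqrt s$. Hence $T^k=T_*$ provided that

$$\Sigma_k\ge2c_1\varepsilon^2s.\tag{4.1}$$

In that case the next proxy satisfies

$$y_{j'}=\big(1+\varepsilon^2\mathbf 1\{j'\in\Lambda^k\}\big)e_{j'}+2\mu^2\Sigma_k,\qquad|2\mu^2\Sigma_k|\le h/10.\tag{4.2}$$

Also $|y_j|\le\varepsilon|e_{j'}|$ on $J$, and $y_l=e_l+O(s^{-4})$ on $P$.

*The selection threshold.* Consider the second proxy or any proxy of the form (4.2), and let $|t-\theta|\le h$. Up to an error $O(\varepsilon^4s+\sqrt{s\log s})$, the number of indices with $|y_j|>t$ lies between

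$$s\big(r\Psi(t)+\Psi(t+4h)\big)\quad\text{and}\quad s\big(r\Psi(t)+\Psi(t-4h)\big).$$

The error includes the indices in $J$, since $\Psi(\theta/(2\varepsilon))\le\varepsilon^4$.

By Taylor's formula, the count at $t=\theta+h/10$ is at most $\kappa s-(r/10-4)|\Psi'(\theta)|hs$, up to the same error. This is less than $\kappa s$ for small $c$ and large $s$. Likewise, the count at $\theta-h/10$ exceeds $\kappa s$. So every index with $|y_j|>\theta+h/10$ is selected, and no index with $|y_j|\le\theta-h/10$ is selected.

*Persistence.* Define

$$J_+=\{j':e_{j'}\ge\theta-0.7h\},\qquad J_-=\{j':-\theta+0.3h\le e_{j'}<0\}.$$

The shift $2h$ in the second proxy ensures that $\Lambda^2$ contains $J_+$ and avoids $J_-$. Whenever $\Lambda^k$ has these two properties,

$$\Sigma_k\ge\sum_{j'\in J'}e_{j'}\mathbf 1\{e_{j'}\ge\theta-0.7h\ \text{ or }\ e_{j'}<-\theta+0.3h\}.$$

The right side does not depend on $k$. Its variance is at most $s$, and its mean is

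$$(s-3)\int_{\theta-0.7h}^{\theta-0.3h}\frac{te^{-t^2/2}}{\sqrt{2\pi}}\,dt\ge4c_1\varepsilon^2s$$

for a suitable constant $c_1$. By Chebyshev's inequality, it is at least $2c_1\varepsilon^2s$ with high probability. On this event (4.1) holds, and $T^k=T_*$.

Now (4.2) gives $y_{j'}\ge(1+\varepsilon^2)(\theta-0.7h)-0.1h>\theta+0.1h$ on $J_+$, and $|y_{j'}|\le\theta-0.2h$ on $J_-$. So $\Lambda^{k+1}$ again contains $T_*\cup J_+$ and avoids $J_-$. By induction, $T^k=T_*$ for all $k\ge2$. □

When $n/s$ is large, the largest noise correlations are nearly equal, and a small common shift decides their signs. This gives a second example, which is underdetermined and also defeats SP.

**Theorem 4.2** *Let $N=1$, fix $0<\delta\le0.1$, and let $n/s$ exceed a constant depending on $\delta$. There is a matrix with $\delta_{4s}\le\delta$ and $O(\delta^{-4}s\log(n/s))$ rows, and a signal with*

$$x_{\min}=\frac\delta{40}\,\sigma\sqrt{s\log(n/s)},$$

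*such that, with high probability, every iterate of P_OMP, CoSaMP and SP misses the smallest entry.*

**Proof** Put

$$\varepsilon=\delta/40,\quad\mu=\varepsilon/\sqrt s,\quad\eta=\varepsilon^2/200,\quad t=\sqrt{2\log(n/s)},\quad W=\varepsilon t\sqrt s.$$

Take any matrix $\Phi$ with $n-s-1$ columns and $\delta_{4s}(\Phi)\le\eta$. Such matrices exist with the stated number of rows [14]. Place its columns $\phi_j$, $j>s$, in the orthogonal complement of $f_0,\dots,f_s$, and define

$$a_0=f_0+\varepsilon f_2,\qquad a_j=f_j\ \ (1\le j\le s),\qquad a_j=\phi_j+\mu(4f_0+f_1)\ \ (j>s).$$

On $4s$-sparse unit vectors, $A$ differs from $I\oplus\Phi$ by at most $10\varepsilon$. So $\delta_{4s}(A)\le\delta$. Let $x_1^*=W/\sqrt2$, and let $x_2^*,\dots,x_s^*$ be any numbers of modulus at least $3t\sqrt s$.

Write $\xi_j=\langle\phi_j,e\rangle$. With high probability, all $|\xi_j|$ and $|e_0|,\dots,|e_s|$ are at most $\tau=o(W)$.

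For independent standard Gaussians and $s/2\le q\le2s$, the largest sum over $q$ coordinates has mean asymptotic to $qt$ as $n/s\to\infty$. The largest norm over $q$ coordinates has mean asymptotic to $t\sqrt q$. Proposition 2.3 transfers these facts to $\xi$. With high probability, for all such $q$,

$$\max_{|Q|=q}\sum_Q\xi_j\ge(1-2\eta)qt,\qquad\max_{|Q|=q}\|\xi_Q\|\le(1+2\eta)t\sqrt q.$$

Suppose that $\nu\ge\varepsilon^2t/4$ and that $Q$ consists of the $q$ largest $|\xi_j+\nu|$. Then $\sum_Q(\xi_j+\nu)^2\ge q((1-2\eta)t+\nu)^2$. Expanding the squares gives

$$\sum_Q\xi_j\ge qt(1-2\eta-4\eta t/\nu)\ge0.9qt.$$

The vector $u=(\Phi_Q^T\Phi_Q)^{-1}\xi_Q$ satisfies $\|u-\xi_Q\|\le2\eta t\sqrt q$. With $\Sigma=\sum_Qu_j$, it follows that $0.4W\le\mu\Sigma\le2.2W$ and $\|u\|_\infty\le W$.

The least-squares solution on $\{0,\dots,s\}\cup Q$ equals $u$ on $Q$, and has

$$\tilde x_0=e_0-4\mu\Sigma,\qquad\tilde x_1=x_1^*+e_1-\mu\Sigma.$$

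Its entries at $2,\dots,s$ exceed $2t\sqrt s$ in modulus. Pruning therefore returns $T_*=\{0,2,\dots,s\}$.

In the coordinates $0,\dots,s$, the resulting residual is $r_0f_0+(x_1^*+e_1)f_1$, where $r_0=4\mu\Sigma$ for Algorithm 1 and $r_0=0$ for SP. In the other coordinates it equals $e$. The next proxy vanishes at $2,\dots,s$ and is about $W/\sqrt2$ at 1. For $j>s$ it equals $\xi_j+\nu'$, where

$$\varepsilon^2t/4\le\nu'=\mu(4r_0+x_1^*+e_1)=O(\varepsilon^2t).$$

So the next merged set has the same form, and the argument repeats.

It remains to check the start. CoSaMP first selects $\{0,\dots,s\}$ and the $s-1$ largest $|\xi_j+\nu|$, with $\nu=\mu(4e_0+x_1^*+e_1)\ge\varepsilon^2t/4$. P_OMP and SP first select $T_*$, because the proxy at 0 has modulus at least $3W-o(W)$. Their first residual has the above form with $r_0=0$. □

**Remark 4.3** A block diagonal matrix places this example in any one piece of a piecewise sparse problem, with $(s_i,n_i)$ in place of $(s,n)$.

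## 5. Comparison with the minimax threshold

The losses in Section 4 are avoidable. Consider piecewise hard thresholding [5],

$$x^k=H\big(x^{k-1}+A^T(b-Ax^{k-1})\big),\qquad x^0=0,\tag{5.1}$$

where $H$ keeps the $s_i$ entries of largest modulus in each piece. For independent standard Gaussians $\xi_j$, put

$$\Gamma=\mathbf E\max_i\Big(\max_{j\in D_i\cap S}\xi_j+\max_{l\in D_i\setminus S}\xi_l\Big).$$

This number depends only on the pairs $(n_i,s_i)$, and

$$(1-o(1))\sqrt{2\log n}\le\Gamma\le\sqrt{2\log s}+\sqrt{2\log n}.$$

For one piece, the order of the following result is known [7, 8], as is the constant for orthogonal matrices [16].

**Theorem 5.1** *Let $N$ be arbitrary, $\delta_{4s}\le\delta$ with $0<\delta\le0.1$, and $t>0$.*

(a) *If $x_{\min}\ge(1+8\delta)\sigma(\Gamma+3+t)$, then with probability at least $1-e^{-t^2/4}$ the iteration (5.1) satisfies $\|x^k-x^\circ\|\le2^{-k}\|x^\circ\|$ for all $k$. In particular, it eventually has support $S$.*

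(b) *If $0<a<\sigma((1-2\delta)\Gamma-t)$, then every decoder recovers the support of some signal with $x_{\min}=a$ with probability at most $e^{-t^2/4}$.*

**Proof** (a) The vectors $x^\circ-x^*$ and $g$ are independent. Their joint covariance is at most $(1-\delta)^{-1}I$ on any four coordinates. Let $Z$ be the maximum of $|x_j^\circ-x_j^*|+|g_l|$ over $j\in S$ and $l\notin S$ in a common piece. Proposition 2.3 gives

$$\mathbf EZ\le(1-\delta)^{-1/2}\,\mathbf E\max(|\xi_j|+|\xi_l|)\le(1-\delta)^{-1/2}(\Gamma+3).$$

In the last step we used that each of the four sign choices gives a $\sqrt2$-Lipschitz function with mean $\Gamma$.

By concentration, $Z<(1-4\delta)x_{\min}$ with the stated probability. Then $z=x^\circ+g$ satisfies Lemma 2.4 with $\lambda=1-4\delta$. The argument of $H$ in (5.1) is $z+(I-A^TA)(x^{k-1}-x^\circ)$. So the error contracts by the factor $2\delta/(1-\lambda)=1/2$.

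(b) Draw $S$ uniformly among the admissible supports and give all its entries the value $a$. Maximum likelihood is the best decoder for this prior. It fails if exchanging some $j\in S$ for some $l\notin S$ in the same piece raises the likelihood. This happens when $\langle a_l-a_j,e\rangle>(1+\delta)a$.

By Proposition 2.3, the largest of these inner products is at least $\sqrt{1-\delta}\,\Gamma-\sqrt{1+\delta}\,t$ with probability at least $1-e^{-t^2/4}$. This exceeds $(1+\delta)a$. □

## 6. Conclusion and discussion

Knowing the piecewise sparsities changes $\Gamma$ by a factor of at most $2+o(1)$. Pruning a least-squares solution on a merged support can cost a factor of order $\sqrt s$. For a fixed number of sufficiently long pieces, the worst-case threshold of P_OMP and CoSaMP is $\sigma(1+\delta^3\sqrt s)$ up to logarithms. So no constant restricted isometry bound guarantees that they preserve entries near the noise level, whereas $\delta\le s^{-1/6}$ does so up to logarithms.

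Several questions remain. The examples in Theorem 4.1 are square and specially built, and we have not proved that $s^{4/3}$ measurements are necessary for Gaussian or partial DCT matrices. Theorem 3.1(b) leaves open the logarithmic factors and the case of a growing number of pieces. We have also not determined the threshold of SP when $\delta$ tends to zero.
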